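# The price of separation in adaptive basket liquidation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the infinite-horizon model of Schöneborn (2015), all investors liquidate a basket along one route if price impact scales with a single exponent. We determine how much of this survives when the exponent varies between $\alpha_-$ and $\alpha_+$, where $0<\alpha_-<\alpha_+$, and absolute risk aversion varies by a factor $\kappa\ge16$. The *price of separation* is the factor by which trading costs must fall to compensate investors for following a predetermined route at adaptive speed. For $n$ uncorrelated assets with power-law impact and no cross-asset impact, its worst case has order $\min\{n,\sqrt{\ln\kappa/\ln\ln\kappa}\}^{\alpha_+}$. For general markets with $n\geq2$, it has order $\kappa^{(\alpha_+-\alpha_-)/(\alpha_++\alpha_-+2)}$. The constants depend only on $\alpha_\pm$. Both lower bounds hold even for a single investor who chooses her own route.

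Keywords: basket liquidation, separation theorem, lower bounds, utility maximization

JEL codes: C61, G11, G12

## 1 Introduction

A broker who liquidates a basket must decide which portfolios to pass through and how fast to move between them. Schöneborn (2015) shows that these decisions separate when the trading cost is homogeneous. One route then serves every utility function, and only the speed needs to react to prices. He argues that homogeneity cannot be dropped, pointing to uncorrelated assets with different impact exponents. That argument does not say how much is lost by using a fixed route anyway. We determine the worst-case loss up to constants.

We measure the loss by the factor $K$ by which trading costs must be divided so that an investor confined to the route does as well as an unconstrained investor who pays full costs. Let $\kappa$ be the ratio of the largest to the smallest risk aversion, and let the impact exponents lie in $[\alpha_-,\alpha_+]$.

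For uncorrelated power-law assets without cross-asset impact, separation fails slowly. However many assets there are, $K$ grows at most like $(\ln\kappa/\ln\ln\kappa)^{\alpha_+/2}$, and this rate is attained. Correlation changes the rate to a power of $\kappa$. Two strongly correlated assets suffice for this, and so do many weakly correlated ones.

Two further results concern adaptivity. First, in every market, a route that serves all mean-variance investors serves all investors in the same range of risk aversion, at the expense of a constant factor in $K$. Second, there is no comparable guarantee in cash terms that is uniform in $\kappa$. For any two uncorrelated power-law assets with different exponents and no cross-asset impact, there are a basket and an investor for whom every route multiplies the certainty-equivalent loss by an arbitrarily large factor.

The model goes back to Almgren and Chriss (2001) and Almgren (2003). Schied and Schöneborn (2009) solve the adaptive problem for one asset with linear impact. For non-homogeneous costs, Schied, Schöneborn, and Tehranchi (2010) prove that deterministic strategies are optimal under constant absolute risk aversion (CARA). Guéant, Lasry, and Pu (2014) compute such strategies, allowing asset-specific exponents. Both papers treat one level of risk aversion at a time. We know of no earlier upper or lower bound on the loss from separation without homogeneity.

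We borrow several ideas from other fields. Compensating a constrained decision maker with better resources is the resource augmentation of Sleator and Tarjan (1985). Stein and Wein (1997) construct schedules that are nearly optimal for two objectives at once, and our staged strategies use the doubling device familiar from online algorithms. The weights of our route for uncorrelated assets are maximized likelihoods in the sense of Shtarkov (1987). The link between their sum and Fisher information is classical; see Rissanen (1996) and Grünwald and Harremoës (2009).

Sections 2 and 3 describe the market and the objective. Section 4 treats mean-variance investors, and Section 5 treats general utility functions and states the lower bounds. The proofs are in Appendix A.

## 2 Market model

Fix $0<\alpha_-<\alpha_+$. To each exponent $\alpha$ we associate $\beta=\alpha/(1+\alpha)$, with matching subscripts, and we put

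$$\delta:=\beta_+-\beta_-,\qquad \theta:=\frac{\delta}{2-\beta_+-\beta_-}=\frac{\alpha_+-\alpha_-}{\alpha_++\alpha_-+2}.$$

A *market* consists of a basket $x\in\mathbb R^n\setminus\{0\}$, a positive definite covariance matrix $\Sigma=\sigma\sigma^\top$, and a convex trading cost $f:\mathbb R^n\to[0,\infty)$. We assume that $f$ is positive away from zero and that

$$r^{1+\alpha_-}f(\xi)\le f(r\xi)\le r^{1+\alpha_+}f(\xi)\qquad\text{for all } r\ge1. \tag{1}$$

The scaling property of Schöneborn (2015) is the limiting case $\alpha_-=\alpha_+$. We call the market *independent* if $\Sigma$ is diagonal and

$$f(\xi)=\sum_{i=1}^n\lambda_i|\xi^i|^{1+\alpha_i},\qquad\lambda_i>0,\quad\alpha_i\in[\alpha_-,\alpha_+].$$

Let $B$ be an $n$-dimensional Brownian motion. A *strategy* is a process $X_t=x-\int_0^t\xi_s\,ds$ with $\xi$ progressively measurable. Its cost, accumulated variance and price loss are

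$$C:=\int_0^\infty f(\xi_t)\,dt,\qquad Q:=\int_0^\infty X_t^\top\Sigma X_t\,dt,\qquad N_t:=-\int_0^tX_s^\top\sigma\,dB_s.$$

We impose the admissibility conditions of Schöneborn (2015): $X$ is uniformly bounded, $\mathbb E[Q]<\infty$, and almost surely $C<\infty$ and $X_t^\top\Sigma X_t\,t\ln\ln t\to0$. Almost every path of a strategy is then itself a deterministic strategy.

Initial cash, face value and linear permanent impact add a constant to terminal wealth, which we normalize to zero. If trading costs are divided by $K>0$, terminal wealth is $-L^K$, where

$$L^K:=C/K+N_\infty.$$

We write $L:=L^1$.

## 3 Investor's objective and the price of separation

Let $I=[A_{\min},A_{\max}]\subset(0,\infty)$ with $\kappa:=A_{\max}/A_{\min}\ge16$, and put

$$\ell:=\ln\kappa,\qquad\Lambda:=\sqrt{\ell/\ln\ell}.$$

Let $\mathcal U$ be the set of $C^2$ utility functions with $u'>0$ and $-u''/u'\in I$ everywhere.

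A *route* is a deterministic strategy $\gamma$ that stays at zero if it gets there; we set $\gamma_\infty=0$. A strategy *follows* $\gamma$ if almost surely $X_t=\gamma_{s_t}$ for a continuous non-decreasing $s:[0,\infty)\to[0,\infty]$ with $s_0=0$. The speed may depend on prices in any way. The route is *$K$-sufficient* for $u$ if

$$\sup_{X\text{ follows }\gamma}\mathbb E[u(-L^K)]\ \ge\ \sup_X\mathbb E[u(-L)].$$

We consider three *prices of separation*. Each is the infimum of the $K\ge1$ with the stated property.

- $P_{\rm mv}$: one route is $K$-sufficient for all CARA utilities in $\mathcal U$.
- $P_{\rm all}$: one route is $K$-sufficient for all of $\mathcal U$.
- $P_{\rm own}$: every $u\in\mathcal U$ has a $K$-sufficient route, which may depend on $u$.

Clearly $P_{\rm mv}\le P_{\rm all}$ and $P_{\rm own}\le P_{\rm all}$. Exact separation corresponds to a price of one.

## 4 Fixed routes and mean-variance optimization

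For a deterministic strategy let $J_A^K:=C/K+AQ/2$ and $J_A:=J^1_A$. Define

$$V(A):=\inf_XJ_A,\qquad R_\gamma^K(A):=\inf_{X\text{ follows }\gamma}J_A^K,$$

where both infima run over deterministic strategies. By Lemma A.2, a route is $K$-sufficient for the CARA investor with risk aversion $A$ exactly when $R^K_\gamma(A)\le V(A)$.

**Theorem 4.1.** *Let $S:=\min\{n,\,1+\frac12\sqrt{\delta\ell}\}$. In every independent market,*

$$P_{\rm mv}\le\min\{S,\,4\Lambda\}^{\alpha_+}.$$

*There is also a route with $R^1_\gamma(A)\le S^{\beta_+}V(A)$ for all $A\in I$.*

The routes are explicit. For each asset, take the largest share of total variance that it contributes to the optimal strategy of any mean-variance investor in $I$. The route allots variance to the assets according to these shares.

**Theorem 4.2.** *In every market, $P_{\rm mv}\le\kappa^\theta$.*

For example, let the exponents lie in $[0.4,0.8]$, the empirical range quoted by Guéant, Lasry, and Pu (2014), and let $\kappa=10^4$. Then $P_{\rm mv}\le1.46$ for any number of independent assets, and one route keeps all mean-variance costs within 24% of the optimum. With arbitrary correlation and cross-asset impact, $P_{\rm mv}\le3.17$.

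## 5 Fixed routes and dynamic maximization of expected utility

The next theorem extends these bounds to adaptive investors.

**Theorem 5.1.** *There is a constant $K_0$, depending only on $\alpha_\pm$, such that in every market, a route that is $K$-sufficient for all CARA utilities in $\mathcal U$ is $K_0K$-sufficient for all of $\mathcal U$. In particular, $P_{\rm all}\le K_0P_{\rm mv}$.*

The investor starts at the speed of a suitable mean-variance investor. She doubles that investor's risk aversion each time her price gain or loss crosses a threshold. The proof needs no regularity of the value function.

Our main result is that the resulting bounds cannot be improved, even by tailoring the route to the investor.

**Theorem 5.2.** *There is a constant $c_0>0$, depending only on $\alpha_\pm$, such that the following hold.*

*(a) For all $n$ and $I$, some independent market with $n$ assets satisfies*

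$$\min\{P_{\rm mv},P_{\rm own}\}\ge c_0\min\{n,\Lambda\}^{\alpha_+}.$$

*(b) Fix $n$ and $K<n^{\alpha_+}$. If $\kappa$ is large enough, some independent market with $n$ assets satisfies $\min\{P_{\rm mv},P_{\rm own}\}\ge K$.*

*(c) For all $n\ge2$ and $I$, some market with $n$ power-law assets and no cross-asset impact satisfies*

$$\min\{P_{\rm mv},P_{\rm own}\}\ge c_0\kappa^\theta.$$

*If the number of assets may be chosen freely, all pairwise correlations in (c) can be taken equal to any given $\rho\in(0,1)$.*

*Each bound on $P_{\rm own}$ is witnessed by a smooth utility function with non-increasing absolute risk aversion (DARA).*

Thus all three prices have the same worst case, up to constants depending on $\alpha_\pm$:

| Markets with $n\ge 2$ assets | Worst-case price of separation |
|---|---|
| Independent | $\min\{n,\sqrt{\ln\kappa/\ln\ln\kappa}\}^{\alpha_+}$ |
| General | $\kappa^{(\alpha_+-\alpha_-)/(\alpha_++\alpha_-+2)}$ |

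For $n$ independent assets, the worst case of $P_{\rm mv}$ converges to exactly $n^{\alpha_+}$ as $\kappa\to\infty$. We do not determine the exact limit for the other two prices, and we have not optimized $K_0$.

A broker could serve mean-variance clients better by offering a menu of routes. The bounds on $P_{\rm own}$ show that, for general utilities, no menu improves the worst case by more than a constant. A DARA investor becomes more risk averse after losses and then wants to change direction.

Finally, we measure the loss in cash. The *certainty-equivalent loss* of a strategy is the number $z$ with $u(-z)=\mathbb E[u(-L)]$. For two independent assets, Theorem 4.1 gives a route that increases it by a factor below $2$ for all CARA investors in $I$, whatever $\kappa$ is. This guarantee does not extend to DARA investors.

**Theorem 5.3.** *Fix any two independent assets with $\alpha_1\ne\alpha_2$, and let $H>1$. There are a basket and a smooth DARA utility, with risk aversion bounded away from zero and infinity, such that every strategy following any route has at least $H$ times the optimal certainty-equivalent loss.*

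The optimal loss is positive. The range of risk aversion in this example depends on $H$.

## A Proof of results

Subsection A.1 treats mean-variance investors, A.2 proves Theorem 5.1, and A.3 constructs the examples. We use two standard facts about a continuous martingale $N$ starting at zero (Revuz and Yor, 1999). On an enlarged probability space, $N_t=W_{\langle N\rangle_t}$ for a Brownian motion $W$. If $\langle N\rangle_\infty\le v$ and $d>0$, then

$$\mathbb P\big[\sup\nolimits_tN_t\ge d\big]\le e^{-d^2/(2v)}. \tag{2}$$

### A.1 Mean-variance bounds

**Lemma A.1.** *We have $0<V<\infty$. For $F=V$ or $F=R_\gamma^K$, and $r\ge1$,*

$$r^{\beta_-}F(A)\le F(rA)\le r^{\beta_+}F(A). \tag{3}$$

*Consequently,*

$$R_\gamma^{rK}(A)=R_\gamma^K(rA)/r\le r^{\beta_+-1}R^K_\gamma(A). \tag{4}$$

*Proof.* Liquidating at constant speed shows that $V<\infty$. By (1), $f(\xi)/|\xi|$ is bounded away from zero on $|\xi|\ge1$. Hence the integrand of $J_A$ is at least a positive multiple of $|\xi_t|$ while $|X_t|\ge|x|/2$, which gives $V>0$.

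Replacing $X_t$ by $X_{st}$ divides $Q$ by $s$. It multiplies $C$ by at most $s^{\alpha_+}$ if $s\ge1$, and by at most $s^{\alpha_-}$ if $s\le1$. The choices $s=r^{1/(1+\alpha_+)}$ and $s=r^{-1/(1+\alpha_-)}$ give (3). Finally, $J_A^{rK}=J^K_{rA}/r$. $\square$

The next lemma adapts the argument of Schied, Schöneborn, and Tehranchi (2010).

**Lemma A.2.** *We have $\inf_X\mathbb E[e^{AL}]=e^{AV(A)}$ and $\inf_{X\text{ follows }\gamma}\mathbb E[e^{AL^K}]=e^{AR_\gamma^K(A)}$.*

*Proof.* Deterministic strategies have Gaussian losses, which gives "$\le$". Conversely, suppose that $\mathbb E[e^{AL^K}]<\infty$. Then $e^{AN_\infty}$ is integrable, and the stochastic exponential satisfies

$$\mathcal E(AN)_t\le e^{AN_t}\le\mathbb E[e^{AN_\infty}\mid\mathcal F_t].$$

It is therefore a uniformly integrable martingale. Now write $e^{AL^K}=e^{A(C/K+AQ/2)}\mathcal E(AN)_\infty$ and bound the first factor from below path by path. $\square$

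For a power-law cost, the weighted arithmetic-geometric mean inequality gives

$$\frac\lambda K|\xi|^{1+\alpha}+\frac A2y^2\ \ge\ K^{\beta-1}cA^\beta(1+2\beta)\,|y|^{2\beta}|\xi|,\qquad c:=\frac{\lambda^{1-\beta}(1-\beta)^{\beta-1}}{(2\beta)^{\beta}(1+2\beta)}. \tag{5}$$

For $K=1$, equality holds when $\alpha\lambda|\xi|^{1+\alpha}=Ay^2/2$. We may specify an asset by $c$ instead of $\lambda$. In independent markets we choose units so that $\Sigma$ is the identity.

Integrating (5) recovers the solution of Almgren (2003). The optimal value and the variance of the optimal path for asset $i$ alone are

$$V_i(A)=c_iA^{\beta_i}|x^i|^{1+2\beta_i},\qquad q_i(A)=2\beta_iV_i(A)/A. \tag{6}$$

The optimal path moves towards zero at speed $(AX_t^2/(2\alpha_i\lambda_i))^{1/(1+\alpha_i)}$. It decays faster than $1/t$, so it is admissible. Changing $A$ only rescales time. In an independent market, $V=\sum_iV_i$.

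*Proof of Theorem 4.1.* Discard the assets with $x^i=0$. Put

$$q(A):=\sum_iq_i(A),\qquad\pi_i:=\max_{A\in I}\frac{q_i(A)}{q(A)}.$$

Let $Z^i$ be the optimal path of asset $i$, rescaled in time to have variance one, and let $b_i$ be its cost. Then $t\mapsto Z^i_{t/v}$ has variance $v$ and cost $b_iv^{-\alpha_i}$.

Given weights $w_i>0$, define the route $\gamma^i_s:=Z^i_{s/w_i}$. The strategy $t\mapsto\gamma_{t/q(A)}$ has variance $q(A)\sum_iw_i$. Since $q(A)\ge q_i(A)/\pi_i$, its cost in asset $i$ is at most $(\pi_i/w_i)^{\alpha_i}$ times that of the optimal strategy for $A$. Taking $w_i=K^{-1/\alpha_i}\pi_i$, we obtain, for $K\geq 1$,

$$\sum_iK^{-1/\alpha_i}\pi_i\le1\quad\Longrightarrow\quad P_{\rm mv}\le K. \tag{7}$$

Let $G$ be a set of assets whose $\beta_i$ lie in an interval of length $h$. We claim that

$$\sum_{i\in G}\pi_i\le1+\tfrac12\sqrt{h\ell}. \tag{8}$$

For $i\in G$ and $e^t\in I$, let $p_i(t):=q_i(e^t)/\sum_{j\in G}q_j(e^t)$ and $\mu:=\sum_Gp_i\beta_i$. By (6),

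$$p_i'=p_i(\beta_i-\mu),\qquad\mu'=\sum_Gp_i(\beta_i-\mu)^2.$$

Hence $\sum_G(p_i')^+=\frac12\sum_G|p_i'|\le\frac12\sqrt{\mu'}$. Since $\pi_i\le\max p_i$, the sum in (8) is at most $1+\frac12\int\sqrt{\mu'}\,dt$. The integral runs over an interval of length $\ell$, and $\int\mu'\,dt\le h$. The Cauchy–Schwarz inequality gives (8).

In particular $\sum_i\pi_i\le S$, so (7) applies with $K=S^{\alpha_+}$. With the weights $w_i=\pi_i$ we instead get $R^1_\gamma(A/S)\le V(A)$, and (3) yields the last assertion of the theorem.

Finally, let $s=4\Lambda$ and $K=s^{\alpha_+}$. For $j\ge0$, let $G_j$ contain the assets with $j\le(\beta_+-\beta_i)\ln s<j+1$. As $\alpha_+/\alpha_i\ge1+\beta_+-\beta_i$, we have $K^{-1/\alpha_i}\le e^{-j}/s$ on $G_j$. Moreover $\Lambda\ge\ell^{1/4}$, so $\ln s\ge\frac14\ln\ell$. By (8),

$$\sum_iK^{-1/\alpha_i}\pi_i\le\frac{2+\sqrt{\ell/\ln s}}{s}\le\frac{2+2\Lambda}{4\Lambda}\le1.\qquad\square$$

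*Proof of Theorem 4.2.* Let $K=\kappa^\theta$. By the definition of $\theta$, there is an $A_0\in I$ with

$$(A_{\max}/A_0)^\delta=K^{1-\beta_+},\qquad(A_0/A_{\min})^\delta=K^{1-\beta_-}.$$

Choose a route with $J_{A_0}\le(1+\varepsilon)V(A_0)$. For $A=aA_0\in I$, Lemma A.1 and these two identities give

$$\frac{R_\gamma^K(A)}{(1+\varepsilon)V(A_0)}\le\max_\pm K^{\beta_\pm-1}a^{\beta_\pm}\le\min_\pm a^{\beta_\pm}\le\frac{V(A)}{V(A_0)}.$$

By (4), $P_{\rm mv}\le(1+\varepsilon)^{1+\alpha_+}K$. Let $\varepsilon\to0$. $\square$

### A.2 From CARA to general utility functions

Here and in A.3 we build strategies from finitely many stages, each deterministic given its starting point. Their positions, costs and variances are bounded, and each path ends with a time shift of a deterministic strategy. They are therefore admissible.

*Proof of Theorem 5.1.* Let $\eta\in(0,1/50]$ be a constant depending only on $\alpha_\pm$, to be fixed at the end. Put $\varepsilon=\eta^3$ and $\tau(A):=V(A)/A$, and choose $K_0$ with $K_0^{\beta_+-1}<\varepsilon$.

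By (4), for each $A\in I$ there is a deterministic strategy $Z^A$ following the route with $J_A^{K_0K}\le\varepsilon V(A)$. Its remainder from any point of the route obeys the same bound. In particular, this remainder has reduced cost at most $\varepsilon V(A)$ and variance at most $2\varepsilon\tau(A)$.

Fix $u\in\mathcal U$ and set

$$\psi(z):=\frac{u(0)-u(-z)}{u'(0)},\qquad g(z):=\psi(z)-z.$$

The function $g$ is convex and non-negative, vanishes at zero, and is $1$-Lipschitz on $(-\infty,0]$. Since $\psi''/\psi'\in I$, the function $\psi$ is an increasing convex function of $e^{A_{\min}z}$ and an increasing concave function of $e^{A_{\max}z}$. By Jensen's inequality, certainty-equivalent losses under $u$ thus lie between those of the two extreme CARA investors (Pratt, 1964).

Let $X$ be any strategy with $G:=\mathbb E[\psi(L)]<\infty$, and write $G=\psi(z_0)$. It suffices to find a strategy on the route whose loss $L'$, with costs divided by $K_0K$, satisfies $\mathbb E[\psi(L')]\le G$.

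By Lemma A.2, $z_0\ge V(A_{\min})$. If $z_0\ge V(A_{\max})$, then $Z^{A_{\max}}$ is such a strategy. Otherwise $z_0=V(A_0)$ for some $A_0\in[A_{\min},A_{\max})$. Jensen's inequality gives

$$0\le\mathbb E[L]=\mathbb E[C]\le z_0\le G,\qquad\mathbb E[g(L)]\le G. \tag{9}$$

In this proof, write $A_k=2^kA_0$, $v_k=V(A_k)$, $\tau_k=\tau(A_k)$ and $y_k=\max\{1,A_kv_k\}$. Let $h_0=1$, and $h_k=2^ke^{2y_k}$ for $k\ge1$.

*Step 1: the performance of $X$ bounds $g$.* With $b_1:=4^{-1/\alpha_-}/12$, we claim that for all $k\ge0$,

$$g(z)\le h_kG\qquad\text{whenever }|z|\le b_1\max\{\sqrt{\tau_0},v_k\}. \tag{10}$$

The running loss $\int_0^tf(\xi_s)\,ds+N_t$ is a submartingale on $[0,\infty]$. Let $L^*$ be its supremum. For $z>0$, Doob's inequality gives

$$g(z)\,\mathbb P[L^*\ge z]\le G,\qquad z\,\mathbb P[L^*\ge z]\le\mathbb E[L^+]. \tag{11}$$

For each $A>0$ we have $C+AQ/2\ge V(A)$ path by path, so

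$$Q<\tau(A)\quad\Longrightarrow\quad C>V(A)/2. \tag{12}$$

Write $N_t=W_{\langle N\rangle_t}$. Suppose that $AV(A)\ge1$, and consider the event that $W_{\tau(A)}>V(A)/4$ and $W>-V(A)/4$ on $[0,\tau(A)]$. On this event $L^*\ge V(A)/4$. This is immediate if $Q\ge\tau(A)$, and follows from (12) otherwise. With $b=\sqrt{AV(A)}/4\geq 1/4$, the reflection principle shows that the event has probability

$$\mathbb P[b<W_1<3b]\ge\frac{2b}{\sqrt{2\pi}}\,e^{-9b^2/2}\ge e^{-2AV(A)}.$$

Hence (11) gives

$$g(V(A)/4)\le e^{2AV(A)}G\qquad\text{if }AV(A)\ge1. \tag{13}$$

Next let $A'=16^{1/\beta_-}A_0$ and $\tau'=\tau(A')$. By (3), $V(A')\ge16z_0$ and $\tau'\ge16^{-1/\alpha_-}\tau_0$. By (9) and (12), $\mathbb P[Q<\tau']\le1/8$. The probability that $W$ reaches $\sqrt{\tau'}$ by time $\tau'$ exceeds $0.3$. Therefore $\mathbb P[L^*\ge\sqrt{\tau'}]\ge1/6$, and (11) and (9) give

$$\mathbb E[L^+]\ge\sqrt{\tau'}/6,\qquad\mathbb E[L^-]\ge\sqrt{\tau'}/6-z_0.$$

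By Jensen's inequality, both $g(\mathbb E[L^+])$ and $g(-\mathbb E[L^-])$ are at most $G$. Using the Lipschitz bound on the negative side, we get $g(\pm\sqrt{\tau'}/6)\le2G$. By convexity, $g(z)\le G$ for $|z|\le b_1\sqrt{\tau_0}$.

To finish the proof of (10), we may now assume that $v_k>\sqrt{\tau_0}$, so that $|z|\le v_k/4$. There are three cases.

- If $z\le0$, then $g(z)\le v_k\le2^kz_0\le h_kG$.
- If $z>0$ and $k=0$, then $g(z)\le g(z_0)\le G$.
- If $z>0$ and $k\ge1$, then $v_k^2>\tau_0\ge\tau_k$. Thus $A_kv_k>1$ and (13) applies.

*Step 2: the strategy on the route.* Let $k^*$ be the first index with $A_{k^*}\ge A_{\max}$. Start in stage $0$. In stage $k<k^*$, continue from the current point of the route as $Z^{A_k}$ does. The stage ends, if ever, when its price gain or loss reaches

$$d_k:=\eta\max\{\sqrt{\tau_k},v_k\}=\eta\sqrt{\tau_ky_k}.$$

In stage $k^*$, continue as $Z^{A_{\max}}$ does forever.

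Let $\nu$ be the last stage entered. By (2), stage $k<k^*$ ends with conditional probability at most $2e^{-y_k/(4\eta)}\le e^{-10y_k}$. For $k\ge1$ put $s_k=\sum_{j<k}y_j$. Then $s_k\ge k$ and $s_k\ge y_{k-1}\geq y_k/4$, so $h_k\le e^{9s_k}$. As $\mathbb P[\nu\ge k]\le e^{-10s_k}$,

$$\sum_{k\ge0}h_k\,\mathbb P[\nu\ge k]\le\sum_{k\ge0}e^{-k}\le2. \tag{14}$$

Let $\tilde L$ be $L'$ with the loss of stage $k^*$, if that stage is entered, replaced by $\varepsilon v_{k^*}$. Conditioning on the start of that stage and comparing with the CARA investor $A_{\max}$ gives $\mathbb E[\psi(L')]\le\mathbb E[\psi(\tilde L)]$.

By (3), $v_{k+1}\ge2^{\beta_-}v_k$ and $\tau_{k+1}\le2^{\beta_+-1}\tau_k$. Summing geometric series, we find a $b_2$ depending only on $\alpha_\pm$ such that

$$|\tilde L|\le\sum_{k\le\nu}(\varepsilon v_k+d_k)\le b_2\eta\max\{\sqrt{\tau_0},v_\nu\}.$$

If $b_2\eta\le b_1$, convexity and (10) give $g(\tilde L)\le(b_2\eta/b_1)h_\nu G$. The price losses in $\tilde L$ have mean zero and $v_k\le h_kG$, so $\mathbb E[\tilde L]\le\varepsilon G\sum_kh_k\mathbb P[\nu\ge k]$. By (14),

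$$\mathbb E[\psi(\tilde L)]\le2\,(\eta^3+b_2\eta/b_1)\,G.$$

Fix $\eta$ so small that the factor in front of $G$ is at most one. $\square$

### A.3 Construction of the lower bounds

We first show how a single investor can combine the demands of several CARA investors.

**Lemma A.3.** *Let $0<A_1<\dots<A_m$ and $r>1$. Let $U_1,\dots,U_m$ satisfy $A_1U_1\ge1$ and $U_{k+1}\ge rU_k$. Suppose that $x$ lies in a bounded set $\Delta$ such that, for each $k$ and each starting point in $\Delta$, some deterministic strategy stays in $\Delta$ and has $J_{A_k}\le U_k$. Suppose that these strategies depend measurably on the starting point. Put*

$$\varepsilon_r:=\frac{7\sqrt r}{r-1},\qquad\Psi(z):=\sum_{k=1}^me^{A_k(z-(1+\varepsilon_r)U_k)}.$$

*Then:*

*(i) Some strategy has $\mathbb E[\Psi(L)]\le2m$.*

*(ii) If $R_\gamma^K(A_k)\ge(1+\varepsilon_r+\eta)U_k$, then every strategy following $\gamma$ has $\mathbb E[\Psi(L^K)]\ge e^{\eta A_kU_k}$.*

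*(iii) If all $A_k\in I$, $\eta A_1U_1>\ln(2m)$, and every route satisfies the hypothesis of (ii) for some $k$, then $\min\{P_{\rm mv},P_{\rm own}\}\ge K$.*

*Proof.* Start in stage $1$. In stage $k$, use the deterministic strategy for $A_k$ from the current portfolio. Its cost is at most $U_k$ and its variance at most $2U_k/A_k$. For $k<m$, end the stage when its price loss reaches $d_k:=6\sqrt{U_kU_{k+1}}$.

Let $L_{\ge k}$ be the loss from the start of stage $k$ onwards, and let $\mathbb E_k$ denote conditional expectation at that time. We show by backward induction that

$$\mathbb E_k[e^{A_kL_{\ge k}}]\le2e^{A_kU_k}. \tag{15}$$

The paths on which stage $k$ never ends contribute at most $e^{A_kU_k}$. This settles $k=m$. For $k<m$, the stage ends with probability at most $e^{-9A_kU_{k+1}}$ by (2), and its loss is then at most $U_k+d_k\le7U_{k+1}$. The induction hypothesis, Jensen's inequality and $A_{k+1}U_{k+1}\geq1$ give

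$$\mathbb E_{k+1}[e^{A_kL_{\ge k+1}}]\le e^{2A_kU_{k+1}}.$$

These paths therefore contribute at most $1$, which proves (15).

The stages before $k$ lose at most

$$\sum_{j<k}(U_j+d_j)\le7r^{-1/2}\sum_{j<k}U_{j+1}\le\varepsilon_rU_k.$$

Thus, whether or not stage $k$ is reached, the $k$th term of $\Psi(L)$ has expectation at most $2$. This proves (i).

Part (ii) follows from Lemma A.2. For (iii), no route is $K$-sufficient for all CARA investors, because $V(A_k)\le U_k$. The utility $u(M):=-\Psi(-M)$ is smooth, and its risk aversion is a weighted mean of the $A_k$ that is non-increasing in $M$. So $u\in\mathcal U$, and by (i) and (ii) no route is $K$-sufficient for it. $\square$

Let $\phi(y):=\min\{y^+,1\}^{2\beta_+}$. Then $|y|^{2\beta}\ge\phi(y)$ for $0<\beta\le\beta_+$, and every locally absolutely continuous path $Y$ from $1$ to $0$ satisfies

$$\int\phi(Y)\,|dY|\ge\frac1{1+2\beta_+}. \tag{16}$$

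Integrals of a function of the portfolio against the variation of a position are invariant under monotone changes of time. They therefore take the same value for a route and for every strategy that follows it.

*Proof of Theorem 5.2 (a) and (b).* Fix $m\le n$, $h\in(0,\delta]$ and $b>0$, and put $D:=h\ell/m^2$. The basket holds one unit of each of the first $m$ assets and none of the others. For $1\le j,k\le m$, define

$$\beta_j=\beta_+-h+\frac{hj}m,\qquad c_j=bA_{\min}^{-\beta_j}e^{-Dj^2/2},\qquad A_k=A_{\min}e^{k\ell/m}.$$

Then $c_jA_k^{\beta_j}=c_kA_k^{\beta_k}e^{-D(j-k)^2/2}$, so investor $k$ cares mainly about asset $k$. By (6),

$$U_k:=V(A_k)\le\vartheta(D)\,c_kA_k^{\beta_k},\qquad\vartheta(D):=\sum_{j\in\mathbb Z}e^{-Dj^2/2}.$$

Lemma A.3 applies with $\Delta=[0,1]^m\times\{0\}$, the optimal mean-variance strategies, and $r=e^{\beta_-\ell/m}$. Increasing $b$ makes $A_1U_1$ as large as needed without affecting any ratio below.

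Let $\gamma$ be a route and $Y$ the mean of its first $m$ coordinates. Then $|\gamma|^2\ge mY^2$ and $\frac1m\sum_{k\le m}|d\gamma^k|\ge|dY|$. By (16), some $k$ satisfies $\int\phi(Y)|d\gamma^k|\ge1/(1+2\beta_+)$.

Apply (5) to the cost of asset $k$ and the variance of the whole basket. For $K\le m^{\alpha_1}$ this gives

$$\frac{R^K_\gamma(A_k)}{U_k}\ge\omega K^{\beta_k-1}m^{\beta_k}\ge\omega\Big(\frac{m^{\alpha_1}}K\Big)^{1-\beta_+},\qquad\omega:=\frac{1+2\beta_1}{(1+2\beta_+)\vartheta(D)}. \tag{17}$$

For (a), we may assume that $\delta\ell\ge1$, since otherwise $\Lambda$ is bounded and all prices are at least one. Let $m\le n$ be maximal with $m^2\ln(em)\le\delta\ell$, and let $h=\delta/\ln(em)$. Then $D\ge1$, $\omega\ge1/(3\vartheta(1))$ and $r\ge e^{\beta_-}$.

By (17), Lemma A.3 (iii) applies with $\eta=1$ and with $K$ a small constant multiple of $m^{\alpha_1}$. Since $\alpha_+-\alpha_1\le(1+\alpha_+)^2h$, the factor $m^{\alpha_+-\alpha_1}$ is bounded. If $m<n$, maximality and $m\le\sqrt\ell$ give $12m^2\ln\ell>\delta\ell$. Hence $m\ge\min\{n,\sqrt{\delta/12}\,\Lambda\}$, which proves (a).

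For (b), take $m=n$ and $h=\ell^{-1/2}$. As $\ell\to\infty$, we have $\omega\to1$, $\alpha_1\to\alpha_+$ and $\varepsilon_r\to0$. The right-hand side of (17) tends to a limit greater than one. So Lemma A.3 (iii) applies with some $\eta>0$ for all large $\ell$. $\square$

*Proof of Theorem 5.2 (c).* Take two groups $G_-$ and $G_+$ of $p$ assets each, with initial positions $1/(2p)$, and let

$$\Sigma=\mathbf 1\mathbf 1^\top+\varepsilon p\,\mathrm{Id},\qquad f(\xi)=\sum_\pm\lambda_\pm p^{\alpha_\pm}\sum_{i\in G_\pm}|\xi^i|^{1+\alpha_\pm}.$$

Let $Y_\pm$ be the total position in $G_\pm$, and let $Y=Y_-+Y_+$. Every strategy satisfies

$$f(\xi)\ge\sum_\pm\lambda_\pm|\dot Y_\pm|^{1+\alpha_\pm},\qquad X^\top\Sigma X\ge Y^2. \tag{18}$$

Put $A_1=A_{\min}$ and $A_2=A_{\max}$. By the definition of $\theta$, we can fix the ratio $c_-/c_+$ so that

$$\frac{c_-A_1^{\beta_-}}{c_+A_1^{\beta_+}}=\kappa^{\theta(1-\beta_-)},\qquad\frac{c_+A_2^{\beta_+}}{c_-A_2^{\beta_-}}=\kappa^{\theta(1-\beta_+)}. \tag{19}$$

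So investor 1 prefers to shed risk by selling $G_+$, and investor 2 by selling $G_-$. Let $U_1=2c_+A_1^{\beta_+}$ and $U_2=2c_-A_2^{\beta_-}$. Then $U_2/U_1\ge r:=16^{\beta_-}$. Scale $c_\pm$ so that $A_1U_1>\ln4$.

Let $\Delta$ consist of the portfolios that are equally weighted within each group and satisfy $Y_\pm\le1/2$ and $Y\ge0$. This set is convex and contains $0$. Within it, the first relation in (18) is an equality, $|Y_\pm|\le 1/2$, and $X^\top\Sigma X\le Y^2+\varepsilon$.

From any point of $\Delta$, let investor $k$ sell only her preferred group, with $Y$ following the single-asset optimal path, until $Y\le\zeta$. This takes at most some finite time $T_\zeta$, uniformly on $\Delta$. She then moves linearly to zero in time $T$. By (6),

$$J_{A_k}\le\frac{U_k}2+\sum_\pm\lambda_\pm T^{-\alpha_\pm}+\frac{A_k}2\big(\zeta^2T+\varepsilon(T_\zeta+T)\big).$$

Choose $T$ large and then $\zeta>0$ small. We obtain $J_{A_k}\le U_k$ for all $\varepsilon$ below a threshold that does not depend on $p$. Thus Lemma A.3 applies.

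By (16), every route satisfies $\int\phi(Y)|dY_-|\ge1/6$ or $\int\phi(Y)|dY_+|\ge1/6$. By (5), (18) and (19), these two cases give, respectively,

$$R^K_\gamma(A_1)\ge\frac{U_1}{12}\Big(\frac{\kappa^\theta}K\Big)^{1-\beta_-}\qquad\text{or}\qquad R^K_\gamma(A_2)\ge\frac{U_2}{12}\Big(\frac{\kappa^\theta}K\Big)^{1-\beta_+}.$$

Lemma A.3 (iii) now applies with $\eta=1$ and $K=(24+12\varepsilon_r)^{-(1+\alpha_+)}\kappa^\theta$.

For a given $n\ge2$, take $p=1$ and add uncorrelated assets with zero initial positions; (18) remains valid. For a given correlation $\rho$, take $\varepsilon=(1-\rho)/(\rho p)$ with $p$ large. $\square$

*Proof of Theorem 5.3.* Assume that $\alpha_1<\alpha_2$, and define $\eta$ by $6\eta=(5/4)^{\beta_1}-1$. Take the basket $x=(s,s)$ with $s>0$.

On a given route, let $i$ be a coordinate that reaches $s/2$ first. Until that time, $|\gamma|^2\ge\frac54(\gamma^i)^2$ whenever $\gamma^i\in[s/2,s]$. This interval accounts for at least half of $\int_0^sy^{2\beta_i}dy$. By (5) and (6),

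$$R^1_\gamma(A)\ge(1+3\eta)V_i(A)\qquad\text{for all }A>0. \tag{20}$$

Choose $r\ge2H$ with $\varepsilon_r\le\eta$. Put $A_k=a_k/s^2$ and $U_k=V(A_k)$ for $k=1,2,3$, so that $V_i(A_k)=s\,c_ia_k^{\beta_i}$. Choose $a_2$ so small and $a_3$ so large that

$$(1+3\eta)V_1(A_2)\ge(1+2\eta)U_2,\qquad(1+3\eta)V_2(A_3)\ge(1+2\eta)U_3,\qquad U_3\ge rU_2.$$

Then choose $a_1\le\eta a_2/2$ so small that $U_2\ge rU_1$. None of these conditions involves $s$, while $A_1U_1\to\infty$ as $s\to0$.

For small $s$, apply Lemma A.3 with $\Delta=[0,s]^2$, and let $u(M)=-\Psi(-M)$. By part (i), the optimal certainty-equivalent loss is at most

$$(1+\eta)U_1+(\ln6)/A_1\le2U_1.$$

By (20) and part (ii), every strategy following a route has $\mathbb E[\Psi(L)]\ge e^{\eta A_2U_2}$. On the other hand, for small $s$,

$$\Psi(U_2)\le e^{A_1U_2}+2\le e^{\eta A_2U_2/2}+2\le e^{\eta A_2U_2}.$$

The certainty-equivalent loss of such a strategy is therefore at least $U_2\ge2HU_1$. $\square$

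## References

- Almgren, Robert, 2003, Optimal execution with nonlinear impact functions and trading-enhanced risk, *Applied Mathematical Finance* 10, 1–18.
- Almgren, Robert, and Neil Chriss, 2001, Optimal execution of portfolio transactions, *Journal of Risk* 3, 5–39.
- Grünwald, Peter, and Peter Harremoës, 2009, Regret and Jeffreys integrals in exp. families, arXiv:0903.5399.
- Guéant, Olivier, Jean-Michel Lasry, and Jiang Pu, 2014, A convex duality method for optimal liquidation with participation constraints, arXiv:1407.4614.
- Pratt, John W., 1964, Risk aversion in the small and in the large, *Econometrica* 32, 122–136.
- Revuz, Daniel, and Marc Yor, 1999, *Continuous Martingales and Brownian Motion*, third edition (Springer).
- Rissanen, Jorma, 1996, Fisher information and stochastic complexity, *IEEE Transactions on Information Theory* 42, 40–47.
- Schied, Alexander, and Torsten Schöneborn, 2009, Risk aversion and the dynamics of optimal liquidation strategies in illiquid markets, *Finance and Stochastics* 13, 181–204.
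- Schied, Alexander, Torsten Schöneborn, and Michael Tehranchi, 2010, Optimal basket liquidation for CARA investors is deterministic, *Applied Mathematical Finance* 17, 471–489.
- Schöneborn, Torsten, 2015, Adaptive basket liquidation, version of September 2; published in *Finance and Stochastics* 20 (2016).
- Shtarkov, Yuri M., 1987, Universal sequential coding of single messages, *Problems of Information Transmission* 23, 175–186.
- Sleator, Daniel D., and Robert E. Tarjan, 1985, Amortized efficiency of list update and paging rules, *Communications of the ACM* 28, 202–208.
- Stein, Cliff, and Joel Wein, 1997, On the existence of schedules that are near-optimal for both makespan and total weighted completion time, *Operations Research Letters* 21, 115–122.
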